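# What Extensive-Form Structure Is Worth in Empirical Game-Theoretic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical game-theoretic analysis (EGTA) solves games that are available only through a simulator. Tree-exploiting EGTA records part of each simulated play in a coarse game tree, with the aim of needing fewer simulations than a payoff table would. We determine how many simulations it takes to find an $\varepsilon$-Nash equilibrium when a fixed number $n$ of players have $k$ strategies each. The answer is governed by the *capacity* $C$ of the tree, the expected number of leaves that remain reachable once chance is fixed. For $\varepsilon\le 1/\mathrm{polylog}\,k$, and up to polylogarithmic factors, it is $C/\varepsilon^2$ with complete traces, $\min\{Ck,k^n\}/\varepsilon^2$ with reusable seeds, and $\min\{Ck^2/\varepsilon^4,k^n/\varepsilon^2\}$ with payoffs alone. An analyst who never sees the tree therefore loses at most a factor of about $k^2/\varepsilon^2$. Our main result is that no small tree model recovers this loss in the worst case. Logging any $b$ bits of each play, chosen adaptively with full knowledge of the tree and the strategies, saves at most a factor $\mathrm{poly}(b,\log k)$.

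## 1 Introduction

*Empirical game-theoretic analysis* (EGTA) studies a game through a simulator (Wellman, 2016). The analyst fixes $k$ strategies for each of $n$ players, simulates profiles, and solves the resulting empirical game. Filling in a normal-form table to accuracy $\varepsilon$ takes about $k^n/\varepsilon^2$ simulations.

The simulated game is usually a tree, however, and different profiles often follow the same path through it. Konicki, Chakraborty and Wellman (2022) proposed *tree-exploiting EGTA* (TE-EGTA) to use this overlap. Because the full tree is too large to store, TE-EGTA keeps a coarse version that records only some chance events. Their experiments show that even a small model can sharply reduce payoff estimation error.

Two questions remain open. How many simulations does the tree save when the goal is an equilibrium? And how much of the tree must be observed to obtain the saving? We answer both in the worst case over games of capacity $C$. For fixed $n$ and $\varepsilon\le1/\mathrm{polylog}\,k$, the following bounds are tight up to factors polylogarithmic in $k$.

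| What the analyst observes | Simulations for an $\varepsilon$-Nash equilibrium |
|---|---|
| Payoffs only | $\min\{Ck^2/\varepsilon^4,\ k^n/\varepsilon^2\}$ |
| Payoffs, actions, and any coarse model of size $2^{\mathrm{polylog}\,k}$ | $\min\{Ck^2/\varepsilon^4,\ k^n/\varepsilon^2\}$ |
| Payoffs and actions, with reusable seeds | $\min\{Ck,\ k^n\}/\varepsilon^2$ |
| Complete traces | $C/\varepsilon^2$ |

The first row says that a tree helps even when it is never observed. At bounded capacity, the exponent of $k$ drops from $n$ to exactly $2$.

The second row is our main result. A coarse model, however it is designed, does no better in the worst case than an algorithm that reads only payoffs. A polynomial improvement requires a model with $2^{k^{\Omega(1)}}$ leaves. By contrast, control of the simulator's seeds can save a factor $k/\varepsilon^2$ with no prior knowledge of the tree.

*Outline.* §2 defines capacity and the forms of simulator access, and reviews earlier work. §3 gives the algorithms. §4 states the matching lower bounds and explains their construction. §5 concludes. All proofs are in Appendix A.

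## 2 Preliminaries

### 2.1 Extensive-Form Games

**Strategies and payoffs.** A finite extensive-form game $G$ has players $1,\dots,n$, a chance player called Nature, and utilities $u(t)\in[0,1]^n$ at its leaves. Player $j$ has a restricted set $\hat\Sigma_j$ of at most $k$ pure strategies, and $\hat\Sigma=\prod_j\hat\Sigma_j$.

A profile is *consistent* with a leaf $t$ if it takes every player action on the path to $t$. The consistent profiles form a product set $B_t\subseteq\hat\Sigma$. Let $r_0(t)$ be the product of Nature's probabilities along the path. Then

$$U_j(\sigma)=\sum_t r_0(t)\,u_j(t)\,\mathbf 1[\sigma\in B_t].\tag{1}$$

Payoffs extend multilinearly to mixed profiles. Equilibria always refer to the restricted game: a mixed profile is an *$\varepsilon$-Nash equilibrium* if no player $j$ gains more than $\varepsilon$ by deviating within $\hat\Sigma_j$.

**Definition 1.** The *capacity* of $G$ is $C(G)=\sum_{t:\,B_t\ne\emptyset}r_0(t)$.

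If Nature's moves are all drawn in advance, $C(G)$ is the expected number of distinct leaves that the profiles reach. Hence $1\le C(G)\le k^n$. The ratio $|\hat\Sigma|/C(G)$ is the $r_0$-weighted average number of profiles that share a reachable leaf. It plays the role of the overlap parameter $c$ of Konicki et al.

**Example.** Three bidders observe private signals, and each submits one of five bids. The capacity is at most $125$, however many signals and bidding strategies there are.

### 2.2 Empirical Game-Theoretic Analysis

**Simulator access.** A simulation takes a profile, plays it to a leaf $t$, and draws a payoff vector in $[0,1]^n$ with mean $u(t)$. Nature's probabilities and the utilities are unknown. Profiles may be chosen adaptively, and we count simulations rather than computation. We consider four forms of access.

- *Payoff access.* The analyst can name the strategies, knows nothing else about $G$, and sees only the payoff vector.
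- *$b$-bit coarse access.* The analyst knows the tree and the strategies. Before each simulation it chooses any map from leaves to $\{0,1\}^b$. It sees the value of this map, all player actions, and the payoff vector. This covers every coarse model with at most $2^b$ leaves.
- *Seeded access.* The analyst sees player actions and payoffs, and may reuse seeds. A seed fixes, independently, the outcome at every chance node and the payoff sample at every leaf.
- *Trace access.* The analyst knows the tree and the strategies, and sees the leaf and the payoff vector.

**Query complexity of equilibria.** Fearnley et al. (2015) introduced payoff queries as a model of EGTA. Without structure, approximate Nash equilibria need exponentially many queries in $n$ (Babichenko, 2016; Rubinstein, 2016), and $k^{2-o(1)}$ queries for two players (Göös and Rubinstein, 2018). Those bounds do not control capacity or allow traces.

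Goldberg and Roth (2016) showed that concisely described games can be solved by repeatedly testing an equilibrium of a hypothesized game. Theorem 1 follows their idea. Its order of magnitude can also be reached by combining their reduction with sampling of Nature's moves, in the manner of Newman (1991). Our principal contribution is the lower bound, which shows that this order is optimal, including the rate $\varepsilon^{-4}$, and that coarse traces do not improve it.

**Reusing trajectories.** One play can be used to evaluate many policies (Kearns et al., 1999; Dann et al., 2023; Chen et al., 2025). Capacity is an average-case relative of the spanning capacity of Jia et al. (2023). Propositions 1 and 2 apply ideas from this literature.

## 3 Exploiting the Tree

### 3.1 Exploiting a Tree That Is Never Observed

A *box* is a nonempty product subset of $\hat\Sigma$. Let $\mathcal B$ be the set of boxes, so $|\mathcal B|\le2^{nk}$. By (1), each $U_j$ is a nonnegative combination of box indicators with total weight at most $C(G)$.

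The following algorithm fits such a combination, but only where the current equilibrium needs it. Its update rule is of the kind used by Kivinen and Warmuth (1997) and Hardt and Rothblum (2010). For a mixed profile $y$, let $y(B)$ be the probability that it lands in $B$.

> **Box-EGTA.** Set $\eta=\varepsilon/16$, and $\theta_j(B)=1/|\mathcal B|$ for every player $j$ and box $B$. In rounds $s=1,2,\dots$:
>
> 1. Compute a Nash equilibrium $x$ of the model $V_j=\sum_B\theta_j(B)\mathbf 1_B$.
> 2. For every $j$ and $a\in\hat\Sigma_j$, estimate $U_j(a,x_{-j})$ to within $2\eta$ from $O(\varepsilon^{-2}\log(nks))$ simulations.
> 3. If every estimate is within $6\eta$ of $V_j(a,x_{-j})$, return $x$.
> 4. Otherwise take a violating $j$ and $y=(a,x_{-j})$. Multiply each $\theta_j(B)$ by $e^{\eta y(B)}$ if the model was too low, and by $e^{-\eta y(B)}$ if it was too high.

**Theorem 1.** *Suppose that all payoffs are within $\varepsilon/16$ of those of some game of capacity at most $C$ with the same strategy sets. With payoff access and probability at least $2/3$, Box-EGTA returns an $\varepsilon$-Nash equilibrium after $O\big(n^3Ck^2\varepsilon^{-4}\log(nkC/\varepsilon)\big)$ simulations.*

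The algorithm does not know $C$, so it competes with every accurate tree model at once.

It is essential that the algorithm does not estimate the whole table. A tree of capacity $n+1$ can ask each player in turn whether it holds a designated strategy, and pay a bonus of $3\varepsilon$ if all do. Estimating that table from payoffs is a bandit problem with $k^n$ arms, and takes $\Omega(k^n/\varepsilon^2)$ simulations.

### 3.2 Seeds and Complete Traces

With richer access, the whole table can be estimated cheaply. An equilibrium of a table with error at most $\varepsilon/2$ is an $\varepsilon$-Nash equilibrium of $G$.

**Proposition 1.** *With seeded access and $C(G)\le C$, $O\big(nCk\,\varepsilon^{-2}\log(nk^n)\big)$ simulations estimate all payoffs to within $\varepsilon/2$ with probability at least $2/3$.*

**Proposition 2.** *With trace access and $C(G)\le C$, $O\big(C\varepsilon^{-2}\log(nk^n)\big)$ simulations do the same.*

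## 4 The Limits of Coarse Models: Theoretical Results

**Theorem 2.** *For every $n\ge2$ there is a constant $c_n$ with the following property. Let $k\ge c_n$, $c_n\le C\le k^n$, and $0<\varepsilon\le(\log k)^{-c_n}$. Suppose an algorithm uses at most $N$ simulations and finds an $\varepsilon$-Nash equilibrium with probability at least $2/3$ in every game of capacity at most $C$. Then $N(\log k)^{c_n}$ is at least*

1. *$(b+1)^{-n}\min\{Ck^2/\varepsilon^4,\ k^n/\varepsilon^2\}$ with $b$-bit coarse access, for every $b\ge0$;*
2. *$\min\{Ck,k^n\}/\varepsilon^2$ with seeded access, even if the tree and strategies are known;*
3. *$C/\varepsilon^2$ with trace access.*

Payoff access is weaker than $0$-bit coarse access, and normal-form estimation is always available. Theorem 2 and the results of §3 therefore establish the table in §1.

The proof hides a directed path in tables with one marked column per row. We build a game whose equilibria reveal the end of the path. This part adapts the fixed-point construction of Hirsch et al. (1989) and the circuit gadgets of Daskalakis et al. (2009) and Chen et al. (2009).

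The main step is to pack about $Ck/\varepsilon^2$ rows of $k$ columns into a tree of capacity $C$. Nature gives each strategy a random sign, and each player plays the sign of its strategy. A mark appears only as a correlation of order $\varepsilon$ among the signs played. One strategy's sign can carry about $1/\varepsilon^2$ such correlations at once, which accounts for the extra factor $1/\varepsilon^2$.

A complete trace displays all these correlations simultaneously. A $b$-bit summary can carry information about only $O(b^n)$ of them. We prove this with a version of the level inequalities of Boolean analysis (O'Donnell, 2014). Dagan and Shamir (2018) establish related limits on detecting a single correlation with little communication.

## 5 Conclusions and Future Work

For equilibrium search, the existence of a tree of small capacity already removes the $k^n$ barrier. Observing the tree completely is worth a further factor of up to $k^2/\varepsilon^2$, and small coarse models capture almost none of that factor in the worst case. This is compatible with the gains that Konicki et al. observe on particular games.

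Our lower bounds need fixed $n$ and $\varepsilon\le1/\mathrm{polylog}\,k$, so constant accuracy remains open. We have not determined the exact dependence on $b$ when $b$ is a power of $k$. Finally, Box-EGTA stores exponentially many weights, and it would be useful to match its guarantee with a compact model.

## A Omitted Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Allow each estimate in round $s$ to fail with probability $1/(6nks^2)$. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $2/3$. Assume this event.

If the algorithm stops, then $|V_j-U_j|\le8\eta=\varepsilon/2$ at every $(a,x_{-j})$. By averaging, the same holds at $x$. Hence $x$ is an $\varepsilon$-Nash equilibrium.

To count rounds, write the approximating payoffs as $U_j^*=\sum_B\theta_j^*(B)\mathbf 1_B$. Here $\sum_B\theta_j^*(B)\le C$, and $0\le\theta_j^*(B)\le1$ because $U_j^*\le1$. The potential

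$$\Phi_j=\sum_B\Big(\theta_j^*(B)\ln\frac{\theta_j^*(B)}{\theta_j(B)}-\theta_j^*(B)+\theta_j(B)\Big)$$

is nonnegative, and initially at most $Cnk+1$.

At an update, $\Delta=|U_j^*(y)-V_j(y)|\ge3\eta$, and the update has the sign of $U_j^*(y)-V_j(y)$. Use $e^z\le1+z+z^2$ for $|z|\le1$, together with $y(B)^2\le y(B)$. The change in $\Phi_j$ is then at most

$$-\eta\Delta+\eta^2V_j(y)\le-\eta\Delta+\eta^2(1+\Delta)\le-\eta^2.$$

So there are $O(n^2Ck/\varepsilon^2)$ rounds, each making at most $nk$ estimates. ∎

**Proof of Proposition 1.** Fix a seed. Distinct leaves reachable under it have distinct action sequences, so we can tell them apart. Simulate any profile. Whenever a new leaf $t$ appears, under a profile $\sigma$, simulate all unilateral deviations from $\sigma$. Since $B_t$ is a product set, this identifies $B_t$.

Every reachable leaf is found. Suppose $t$ is missed, and take a found leaf $t'$ sharing the longest initial path with it. The paths split at a node of some player $j$. In the profile that found $t'$, replace $j$'s strategy by one consistent with $t$. This deviation was simulated, and it follows the path to $t$ further, a contradiction.

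We thus learn the entire table for one seed with at most $nkC+1$ simulations in expectation. Average the tables of $O(\varepsilon^{-2}\log(nk^n))$ seeds. Hoeffding's inequality gives the accuracy with probability $5/6$, and Markov's inequality gives the budget with probability $5/6$. ∎

**Proof of Proposition 2.** We use the implicit-exploration estimator of Neu (2015). Put $\Lambda=\ln(12nk^n)$, $\eta=\varepsilon/(36C)$ and $N=\lceil8\Lambda/(\eta\varepsilon)\rceil$.

In round $s\le N$, simulate a profile drawn from $\lambda_s(\sigma)\propto\exp(-\eta\sum_{i<s}Z_i(\sigma))$. Let $t_s$ be the leaf and $y_s$ the payoff vector. Set

$$q_s=\lambda_s(B_{t_s}),\qquad Z_s(\sigma)=\frac{\mathbf 1[\sigma\in B_{t_s}]}{q_s+\eta},\qquad \hat U_j(\sigma)=\frac1N\sum_sZ_s(\sigma)y_{s,j}.$$

Leaf $t$ occurs with probability $r_0(t)\lambda_s(B_t)$. The inequality $z/(1+z)\le\ln(1+z)$ gives

$$e^{\eta Z_s(\sigma)y_{s,j}}\le1+\eta\,\mathbf 1[\sigma\in B_{t_s}]\,y_{s,j}/q_s.$$

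The right side has conditional mean $1+\eta U_j(\sigma)$. By Markov's inequality, $\hat U_j(\sigma)\le U_j(\sigma)+\Lambda/(\eta N)$ except with probability $e^{-\Lambda}$. The analogous bound holds for the payoffs $1-y_{s,j}$. All these bounds hold together with probability at least $5/6$.

Let $D_s=\eta/(q_s+\eta)$. Then $\langle\lambda_s,Z_s\rangle=1-D_s$, $\ \eta\langle\lambda_s,Z_s^2\rangle\le D_s$, and $\mathbb ED_s\le\eta C$. The standard exponential-weights inequality for nonnegative losses gives, for every $\sigma$,

$$\sum_sZ_s(\sigma)\ge\sum_s\langle\lambda_s,Z_s\rangle-\frac\eta2\sum_s\langle\lambda_s,Z_s^2\rangle-\frac\Lambda\eta\ge N-\frac32\sum_sD_s-\frac\Lambda\eta.$$

With probability at least $5/6$, $\sum_sD_s\le6\eta CN$. Subtracting the upper bound for $1-y_{s,j}$ yields $\hat U_j(\sigma)\ge U_j(\sigma)-9\eta C-2\Lambda/(\eta N)\ge U_j(\sigma)-\varepsilon/2$. ∎

### A.2 Proofs for Section 4

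Throughout, $n$ is fixed, and constants and exponents may depend on it.

#### A search problem

Let $\mathcal V=\{0,1\}^\ell$ and $L=2^\ell\ge8$. Partition $\mathcal V$ into at least two *sectors* of equal size. Draw a uniformly random permutation $\pi$ of $\mathcal V$. The task is to find $e=\pi^{-1}(0)$.

Put $\mathrm{succ}(v)=\pi(v)$. Put $\mathrm{pred}(v)=\pi^{-1}(v)$ for $v\ne0$, and $\mathrm{pred}(0)=0$.

There are $2\ell$ tables, each with rows indexed by $\mathcal V$ and with $W\ge2$ columns, where $W$ is a power of two. Row $(i,v)$ *stores* the $i$th bit of $(\mathrm{succ}(v),\mathrm{pred}(v))$. It has one marked column $f(i,v)$, drawn independently and uniformly from the $W/2$ columns whose first bit is the stored bit. In the analysis, a row may also be *blank*, with no mark.

A *probe* is addressed to one table and one sector. It returns a fresh random answer whose law depends only on the marks there. Its *charge* to a row is

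$$\frac1W\sum_w\mathrm{KL}\big(\text{answer with this row blank}\ \big\|\ \text{answer with this row marked at }w\big),$$

where the other rows are left unchanged.

**Lemma 1.** *Suppose that, for every assignment of marks, every probe has total charge at most $\beta$. Then finding $e$ with probability $2/3$ takes $\Omega(L/\beta)$ probes.*

*Proof.* We use a switching argument in the spirit of Aaronson (2006). Draw $v$ uniformly outside the sector of $e$. Let $\pi'$ be $\pi$ with its values at $e$ and $v$ exchanged. Then $(\pi',e)$ has the same law as $(\pi,v)$.

Stored bits can change only in three groups of rows: those of $\mathrm{succ}(e)$, $\mathrm{succ}(v)$ and $\mathrm{pred}(\pi(v))$. Let $D$ be their union. Form instances $I$ and $I'$ for $\pi$ and $\pi'$, with the same marks outside $D$. Let $I^0$ have those marks too, with $D$ blank.

No two rows of $D$ share both a table and a sector. So a probe's charge to a row of $D$ is the same in $I$, $I'$ and $I^0$.

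Stop the algorithm just before any probe that would raise the cumulative charge of one of the three groups above $\tau=1/432$. Condition on $\pi$, $v$ and the marks outside $D$. Each mark in $D$ is uniform on half the columns. By the chain rule, the KL divergence from the stopped transcript under $I^0$ to that under $I$, averaged over these marks, is at most $2\cdot3\tau$. The same holds for $I'$. By convexity and Pinsker's inequality, the stopped transcripts under $I$ and $I'$ are within total variation distance $2\sqrt{3\tau}=1/6$.

Let $\mathcal E$ be the event that the run is stopped because of the group $\mathrm{succ}(e)$, or is never stopped and outputs $e$. In an unstopped run of $N$ probes, call the rows of one pointer *heavy* if their cumulative charge exceeds $\tau$. At most $N'=N\beta/\tau$ pointers are heavy.

- Given $I$ and its run, each of $v$ and $\pi(v)$ is uniform on at least $L/2$ vertices. If the algorithm succeeds and neither $\mathrm{succ}(v)$ nor $\mathrm{pred}(\pi(v))$ is heavy, then $\mathcal E$ occurs. So $\Pr_I(\mathcal E)\ge2/3-4N'/L$.
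- Given $I'$ and its run, $e$ is uniform on at least $L/2$ vertices. The event $\mathcal E$ requires that $\mathrm{succ}(e)$ be heavy or that $e$ be output. So $\Pr_{I'}(\mathcal E)\le2(N'+1)/L$.

The two probabilities differ by at most $1/6$. Since $L\ge8$, this forces $N'\ge L/24$. ∎

#### A labelling that locates the end of the path

Let $d=2\ell+2$ and $X=[-1,2]^d$. A *lookup gate* has a fixed table $i$, takes $v\in\mathcal V$ as input, and returns the bit stored in row $(i,v)$.

**Lemma 2.** *There are an integer $Q=O(d^2)$ and a circuit of $\mathrm{poly}(\ell)$ NAND and lookup gates, both independent of $\pi$, with the following property. The circuit assigns a label in $\{0,1\}^d$ to each point of the grid $X\cap(\mathbb Z/Q)^d$, given in unary. For every $p\in X$, at least one of the following holds.*

- *(a) Rounding the first $\ell$ coordinates of $p$ gives $e$.*
- *(b) For some $i$, $p_i\le3/2$, and all grid points within $\ell_\infty$-distance $1/Q$ of $p$ have $i$th label bit $1$.*
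- *(c) For some $i$, $p_i\ge-1/2$, and all such grid points have $i$th label bit $0$.*

*Proof.* **The curves.** View a point as two $\ell$-bit registers, a phase, and a height. For each $v$ with $v^+=\pi(v)\notin\{0,v\}$, draw a lattice path at height $0$ from $(v,v,0)$ to $(v^+,v^+,0)$:

1. Change the first register to $v^+$, one differing bit at a time from left to right.
2. Raise the phase to $1$.
3. Change the second register to $v^+$ in the same way.
4. Lower the phase to $0$.

Add a vertical ray descending to the origin. In phase $0$ the second register identifies the path, and in phase $1$ the first does. The result is therefore a family of disjoint simple cycles and one simple path, which ends at $(e,e,0,0)$.

Tile space by unit cubes centered at lattice points. In each visited cube, join the centers of the entry and exit faces by a segment or by a quarter circle of radius $1/2$. Leave the cube centered at $(e,e,0,0)$ empty. Let $\Gamma$ be the disc of radius $3/8$ about the center of its entry face, within that face. The first $\ell$ coordinates of every point of $\Gamma$ are within $3/8$ of $e$.

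**The vector field.** Let $\xi$ be the upward unit vector, and set $F=\xi$ in empty cubes. In any other cube, let $z$ be the point of its curve piece nearest to $p$. Let $\rho=|p-z|$, let $\mathbf t$ be the forward unit tangent at $z$, and let $\mathbf n=(z-p)/\rho$. Define $F(p)$ by linear interpolation in $\rho$ through the values

$$\mathbf t\ \ (\rho=0),\qquad\mathbf n\ \ (\rho=\tfrac18),\qquad-\mathbf t\ \ (\rho=\tfrac14),\qquad\xi\ \ (\rho\ge\tfrac38).$$

We have $\mathbf t\perp\mathbf n$, and $\langle-\mathbf t,\xi\rangle\ge0$ because no curve ascends. Hence $|F|\ge1/\sqrt2$ everywhere.

On a face crossed by a curve, both adjacent pieces have the face center as nearest point and have the same tangent there. On the other faces of a visited cube, $\rho\ge1/2$. So the definitions agree across faces, except on $\Gamma$. Where $\rho\le3/8$, the maps $z$ and $\mathbf t$ are $O(1)$-Lipschitz, and for $\rho\le1/8$ the contribution of $\mathbf n$ is just $8(z-p)$. Thus $F$ is $O(1)$-Lipschitz along segments that avoid $\Gamma$.

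Let $\bar p$ be $p$ with its height $p_d$ set to zero, and define

$$g(p)=F(p)-\max\{0,p_d-1\}\,\bar p.$$

This field is $O(\sqrt d)$-Lipschitz along such segments.

**The field always points inward somewhere.** Put $\kappa=1/(32\sqrt d)$. We claim that every $p\in X$ has a coordinate $i$ with either $g_i(p)\ge\kappa$ and $p_i\le3/2$, or $g_i(p)\le-\kappa$ and $p_i\ge-1/2$.

Suppose first that $p_d\le1$, so that $g=F$. If $F(p)=\xi$, take $i=d$. Otherwise $p$ is within $3/8$ of a curve, so all its coordinates lie in $[-3/8,11/8]$. Take a largest coordinate of $F(p)$ in absolute value.

Suppose now that $p_d>1$. Only the vertical ray is nearby, so the horizontal part of $g$ is a nonnegative multiple of $-\bar p$. Any horizontal coordinate with $|g_i|\ge\kappa$ therefore proves the claim. There are three cases.

- If $|\bar p|\le1/16$, then $g_d\le-1/2$.
- If $|\bar p|>1/16$ and $p_d\ge3/2$, the horizontal part of $g$ has norm at least $1/32$.
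- If $p_d<3/2$, then $|g|\ge|F|\ge1/\sqrt2$, and a largest coordinate works even if it is vertical.

**The circuit.** Given a grid point, the circuit finds its cube. It looks up $\mathrm{succ}$ of the second register and $\mathrm{pred}$ of the first, which determine the curve piece in that cube. It then computes $g$ to within $\kappa/4$ in each coordinate and outputs the signs. This takes $\mathrm{poly}(\ell)$ gates.

Take $Q$ to be a large constant times $d^2$. If $p$ is within $\ell_\infty$-distance $1/Q$ of $\Gamma$, then (a) holds. Otherwise each $g_i$ changes by at most $\kappa/2$ within that distance of $p$, and the claim gives (b) or (c). ∎

#### A game that evaluates the circuit

Suppose $\ell\le n\log_2k$. Let $M=\mathrm{polylog}\,k$ be large enough for the construction below, and let $K$ be the largest power of two at most $k/M^2$. Assume $W\le K$. Assume also that the $\ell$ address bits are divided among players $1,\dots,n-1$, with at most $\log_2K$ bits each.

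**Lemma 3.** *Let $T(i,v,w)$ be within $1/4$ of $\mathbf 1[w=f(i,v)]$ for all $i,v,w$. There is a normal-form game $\tilde U$ with at most $k$ strategies per player in which every $\varepsilon_1$-Nash equilibrium reveals $e$, where $\varepsilon_1=1/\mathrm{polylog}\,k$. The decoding does not depend on $(\pi,f)$. The payoffs are a sum of $R=\mathrm{polylog}\,k$ terms of two kinds.*

- *A simple term pays one player $c\,\mathbf 1[\sigma_j\in A]\,\mathbf 1[\sigma_{j'}\in A']$, where $j\ne j'$ and $|c|\le1$. It does not depend on $(\pi,f)$.*
- *A lookup term has a fixed table $i$. If every player's strategy lies in a specified set, then players $1,\dots,n-1$ jointly name a row $v$, player $n$ names a column $w$, and player $n$ is paid $T(i,v,w)$.*

*Proof.* Each player owns $M$ *nodes*, padded with idle ones if necessary, and each node has at most $K$ actions. A strategy of player $j$ consists of a node $\nu_j$, an action at that node, and a guess $z_j$ of the next player's node, cyclically.

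A node earns payoffs for its owner only when it is chosen. It *reads* a node of another player through a payoff that is earned when both nodes are chosen. Let $H=\mathrm{polylog}\,k$ be an integer bounding the absolute sum of these payoffs. In addition, player $j$ receives

$$8M^2(H+1)\big(\mathbf 1[z_j=\nu_{j+1}]-\mathbf 1[z_{j-1}=\nu_j]\big).$$

**Nodes are chosen almost uniformly.** Fix an $\varepsilon_1$-Nash equilibrium with $\varepsilon_1\le1$. Let $P(\nu)$ be the probability that the owner of $\nu$ chooses it. Player $j$ could guess the likeliest node of player $j+1$, and player $j+1$ could move to the node guessed least often. Adding the two equilibrium inequalities gives

$$\max_\nu P(\nu)\le\frac1M+\frac{2H+2}{8M^2(H+1)}=\frac1M+\frac1{4M^2}.$$

Therefore every $P(\nu)$ lies in $[\frac3{4M},\frac5{4M}]$.

Put $J=4d$, $\ \delta=1/(20n)$, $\ \mu=1/(4QJ(2M)^n)$, and $\varepsilon_1=\delta\mu/(2M)$. Call a node *settled* on an action if that action has conditional probability at least $1-\delta$. If an action beats all others at its node by $\mu$ in expected payoff, the node is settled on it. Otherwise the owner would gain more than $\varepsilon_1$ by switching to it whenever the node is chosen.

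**The nodes.** Player 1 owns $d$ binary *position nodes*. They define $p\in X$ by $p_i=-1+3\Pr[\text{action }1\mid\text{node }i]$. We build $J$ copies of the circuit of Lemma 2, numbered $s=0,\dots,J-1$, from four kinds of node.

- *Comparators*, owned by player 2. Copy $s$ has one for each coordinate $i$ and each threshold $-1+(m+s/J)/Q$, where $0\le m<3Q$. Action $0$ earns nothing. Action $1$ reads position node $i$ and earns $2$ or $-1$, according as that node plays $1$ or $0$, minus the threshold. Its advantage is the probability of that position node times $p_i$ minus the threshold.
- *Copy nodes.* The action is a bit string. Each bit earns $1$ for agreeing with a designated bit of a source node. If the sources are settled, the correct string wins by at least $1/(2M)$.
- *NAND nodes*, owned by player 2. Action $1$ earns nothing. Action $0$ earns $1$ for each input playing $1$, and $-3$ for each input playing $0$. If the inputs are settled, the correct output wins by at least $1/(2M)$.
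- *Column nodes*, owned by player $n$, one for each lookup gate. Each player $j<n$ has a copy node for its share of the gate's address. Column $w$ earns $T(i,v,w)$ when these nodes are all chosen and spell $v$. If they are settled, the marked column wins by at least $(2M)^{-(n-1)}(1/2-2n\delta)\ge\mu$. The gate's output is the first bit of the column.

Every wire is copied by player 1 and then by player 2, so each node can read its inputs from another player.

Finally, position node $i$ reads the $i$th output of every copy. Its action $0$ earns nothing. Its action $1$ earns $1$ for each output playing $1$, and $-1$ for each output playing $0$.

**Equilibria reveal $e$.** The thresholds for one coordinate are spaced $1/(QJ)$ apart. Hence all but at most $d$ copies are *good*, meaning that all their thresholds are at least $1/(2QJ)$ from the corresponding coordinates of $p$.

In a good copy, the comparators settle on the unary description of a grid point within $1/Q$ of $p$. By induction through the circuit, the outputs settle on that point's label.

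Suppose case (b) of Lemma 2 holds. Then action $1$ at position node $i$ wins by at least

$$3d\cdot\frac3{4M}(1-2\delta)-d\cdot\frac5{4M}\ge\mu.$$

So $p_i\ge2-3\delta>3/2$, a contradiction. Case (c) is symmetric. Therefore (a) holds, and rounding $p$ gives $e$.

The column payoffs are lookup terms. Every other payoff involves two players and splits into polylogarithmically many simple terms. ∎

#### Realizing the game by a tree

**Proof of Theorem 2.** Put $\gamma=2R\varepsilon/\varepsilon_1$. Then $\gamma\le\varepsilon\,\mathrm{polylog}\,k$, and $\gamma\le1/4$ when $c_n$ is large.

We build a perfect-information tree. Nature first picks one of the $R$ terms of Lemma 3 uniformly. The players concerned then say in turn whether their strategies lie in the term's sets, and play ends at the first "no". All payoffs are $1/2$, with two exceptions when every answer is "yes".

- In a simple term, the recipient gets $(1+\gamma c)/2$.
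- In a lookup term, play enters a subtree that produces a sign $Y$ with mean $\gamma T(i,v,w)$. Player $n$ gets $(1+Y)/2$.

The restricted strategies answer truthfully and behave in the subtrees as described below. The payoffs are $U=\frac12+\frac\gamma{2R}\tilde U$, so every $\varepsilon$-Nash equilibrium reveals $e$.

Neither the tree nor the strategies will depend on $(\pi,f)$. We may also tell the analyst which term was drawn. Each simulation can then be reproduced with at most one probe. It remains to specify the subtree in each case and apply Lemma 1.

**Part 3: trace access.** The players announce $v$ and $w$. The sign $Y$ is payoff noise with mean $\gamma\mathbf 1[w=f(i,v)]$. The capacity is at most $n+LW$.

Let each vertex be its own sector. A probe reads one cell, so its total charge is $-\frac1{2W}\ln(1-\gamma^2)\le\gamma^2/W$. Lemma 1 gives $N=\Omega(LW/\gamma^2)$.

Take $LW$ to be the largest power of two at most $\min\{C-n,K^n\}$, with $L=\min\{LW/2,K^{n-1}\}$. This proves part 3.

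**Part 2: seeded access.** Only $v$ is announced. Nature draws an independent sign for each column $w'$, with mean $\gamma\mathbf 1[w'=f(i,v)]$. Player $n$ plays the sign of its own column, and this is $Y$. The capacity is at most $n+2L$.

A simulation either repeats a sign already seen under that seed or makes a fresh one-cell probe. So again $N=\Omega(LW/\gamma^2)$. Take $W=K$, and let $L$ be the largest power of two at most $\min\{(C-n)/2,K^{n-1}\}$. This proves part 2.

**Part 1: coarse access.** Take $W=K$. Player 1 holds one public address bit and $\log_2K-1$ private bits. Players $2,\dots,n-1$ together hold $\log_2S$ public bits and $\log_2r$ private bits. The public bits define the sector, and $L=KSr$.

Put $q_0=\lceil n\log_2k\rceil$. Choose powers of two $S$ and $r$ with $Sr$ as large as possible, subject to

$$Sr\le K^{n-2},\qquad n+2^{n+1}S\le C,\qquad r\le\max\Big\{1,\frac1{64\gamma^2q_0^n}\Big\}.\tag{2}$$

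*The subtree.* The public bits are announced. Within the resulting table and sector, index rows by $(a,h)$. Here $a$ is player 1's private string, and $h=(h_2,\dots,h_{n-1})$ lists the other private strings.

Nature draws independent uniform signs $\chi_j(h_j)$ for $2\le j<n$ and all $h_j$, and $\chi_n(w)$ for all $w$. Call these the *base signs*, and put

$$\varphi_{h,w}=\chi_n(w)\prod_{j=2}^{n-1}\chi_j(h_j).$$

These are distinct monomials of degree $n-1$, so they are orthonormal. Given the base signs, Nature independently draws a sign $\chi_1(a)$ for each $a$, with mean

$$m_a=\mathrm{clip}\Big(\gamma\sum_h\varphi_{h,f(a,h)}\Big).$$

Here clip truncates to $[-\frac12,\frac12]$, and blank rows are omitted from the sum.

Each player plays the sign indexed by its own private string or column, and $Y$ is the product of the $n$ signs played. There are $2S$ sectors, each with at most $2^n$ reachable leaves per draw of Nature. So the capacity is at most $n+2^{n+1}S\le C$.

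*The subtree has the right means.* We use Bonami's inequality (O'Donnell, 2014, Ch. 9): a polynomial $\Psi$ of degree at most $n-1$ in independent uniform signs satisfies $\|\Psi\|_q\le(q-1)^{(n-1)/2}\|\Psi\|_2$ for all $q\ge2$.

The unclipped sum has $L_2$ norm at most $\gamma\sqrt r$, also when a row is omitted. If $r=1$, its absolute value is at most $\gamma\le1/4$. Otherwise, Markov's inequality with $q=q_0$ and (2) give

$$\Pr\big[\,|\text{unclipped sum}|>\tfrac14\,\big]\le\big(4\gamma\sqrt r\,q_0^{(n-1)/2}\big)^{q_0}\le k^{-n}.\tag{3}$$

Without clipping, $\mathbb EY=\mathbb E[m_a\varphi_{h,w}]$ would equal $\gamma\mathbf 1[w=f(a,h)]$. By Cauchy–Schwarz and (3), clipping changes it by at most $\gamma\sqrt r\,k^{-n/2}\le\gamma/k$. Thus $T=\mathbb EY/\gamma$ satisfies the hypothesis of Lemma 3.

*A short log has small total charge.* The analyst's observation is determined by the $n$ signs played and the $b$ logged bits. It is therefore a partition of Nature's outcomes into at most $2^{b'}$ events $A_o$, where $b'=b+n$. Let $\mathbb P$ be the true law of Nature's signs, let $\alpha_o=\mathbb P(A_o)$, and discard empty events. Define

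$$\zeta_a=\frac{\chi_1(a)}{1+\chi_1(a)m_a}.$$

Given the base signs, the $\zeta_a$ are independent, have mean zero, and are bounded by $2$ in absolute value.

Fix a row $(a,h)$. Let $\mathbb P^0$ and $\mathbb P^w$ be the laws when this row is blank or marked at $w$, and let $m^0$ and $m^w$ be the corresponding means of $\chi_1(a)$. Only the conditional law of $\chi_1(a)$ changes. Hence $\mathbb P^w\ge\mathbb P/3$, and

$$\mathbb P^w(A_o)-\mathbb P^0(A_o)=\mathbb E\big[\mathbf 1_{A_o}\,\zeta_a\,(m^w-m^0)\big].$$

The difference $m^w-m^0-\gamma\varphi_{h,w}$ is at most $\gamma$ in absolute value. By (3), it vanishes outside an event of probability $k^{-n}$. Bounding KL divergence by $\chi^2$ divergence, and applying Jensen's inequality to this error, gives

$$\mathrm{KL}\big(\text{observation under }\mathbb P^0\,\big\|\,\text{under }\mathbb P^w\big)\le6\gamma^2\sum_o\alpha_o\,\mathbb E[\zeta_a\varphi_{h,w}\mid A_o]^2+24\gamma^2k^{-n}.\tag{4}$$

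To sum (4) over cells, take any coefficients $\mathbf c=(c_{a,h,w})$. Put $\Psi_a=\sum_{h,w}c_{a,h,w}\varphi_{h,w}$ and $\Psi=\sum_a\zeta_a\Psi_a$. Apply symmetrization and Khintchine's inequality conditionally on the base signs, and then the inequalities of Minkowski and Bonami. For $q\ge2$,

$$\|\Psi\|_q\le4\sqrt q\,\Big\|\Big(\sum_a\Psi_a^2\Big)^{1/2}\Big\|_q\le4\sqrt q\,\Big(\sum_a\|\Psi_a\|_q^2\Big)^{1/2}\le4q^{n/2}|\mathbf c|.$$

Now choose $c_{a,h,w}=\mathbb E[\zeta_a\varphi_{h,w}\mid A_o]$. By Hölder's inequality,

$$|\mathbf c|^2=\mathbb E[\Psi\mid A_o]\le\alpha_o^{-1/q}\,\|\Psi\|_q\le4q^{n/2}\alpha_o^{-1/q}\,|\mathbf c|.$$

Take $q=2b'$. Concavity gives $\sum_o\alpha_o^{1-2/q}\le(2^{b'})^{2/q}=2$. Therefore

$$\sum_o\alpha_o\sum_{a,h,w}\mathbb E[\zeta_a\varphi_{h,w}\mid A_o]^2\le16q^n\sum_o\alpha_o^{1-2/q}\le32\,(2b')^n.$$

There are at most $LW\le k^n$ cells. Summing (4) over them and dividing by $W$ shows that every probe has total charge at most

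$$\beta=\big(192(2b')^n+24\big)\frac{\gamma^2}W=O\big((b+1)^n\big)\,\frac{\gamma^2}W.$$

*Conclusion.* Lemma 1 gives

$$N=\Omega\Big(\frac{K^2Sr}{(b+1)^n\gamma^2}\Big).$$

By (2), $Sr\ge\min\{K^{n-2},C/\gamma^2\}/\mathrm{polylog}\,k$. Since $K\ge k/\mathrm{polylog}\,k$ and $\gamma\le\varepsilon\,\mathrm{polylog}\,k$, we obtain

$$N\ge\frac{\min\{Ck^2/\varepsilon^4,\ k^n/\varepsilon^2\}}{(b+1)^n\,\mathrm{polylog}\,k}.$$

This proves part 1. ∎
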